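\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\BD}{\boldsymbol{\mathcal{B}}_{\mathcal{D}}}
\newcommand{\Schur}{\mathbf{B}\mathbf{A}^{-1}\mathbf{B}^T}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\osc}{osc}

\begin{document}
\title{A Capacity Criterion for the Robustness of a Preconditioner\\ for High-Contrast Problems with Uniformly Lipschitz Inclusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study the block-diagonal preconditioner of Gorb, Kurzanova and Kuznetsov for diffusion problems with highly conducting inclusions. They proved that it is robust when the mesh is quasi-uniform and the distances between the inclusions are comparable to their sizes. We give a necessary and sufficient condition for robustness in dimension $d\in\{2,3\}$. The inclusions are uniformly Lipschitz polygons or polyhedra with disjoint closures, and their number, sizes and distances are arbitrary. On every shape-regular fitted mesh, the best constant $\mu^\star$ of the underlying spectral equivalence satisfies $cK^{2/(d+2)}\le\mu^\star\le CK^2$, where $K$ is defined by scaled local capacities and involves neither the mesh nor the contrast. The exponent $2$ is optimal. For inclusions of comparable sizes the criterion reduces to an explicit integral of the gap width. For such inclusions, separation turns out to be necessary in two dimensions but not in three.
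\end{abstract}

\section{Introduction}

The subject of this paper is an iterative solver for the finite element discretization of
\begin{equation}\label{E:pde}
-\nabla\cdot[\sigma(x)\nabla u]=f\quad\text{in }\Omega,\qquad u=0\quad\text{on }\Gamma=\partial\Omega .
\end{equation}
Here $\Omega\subset\R^d$, $d\in\{2,3\}$, contains inclusions $\D^1,\dots,\D^m$. The coefficient equals $1+1/\varepsilon_i$ in $\D^i$ and $1$ elsewhere, so the stiffness matrix becomes ill-conditioned as $\varepsilon_i\to0$.

Following \cite{kuz09}, Gorb, Kurzanova and Kuznetsov \cite{gkk} write the discrete problem as a saddle point system. They precondition it with two blocks: the Dirichlet Laplacian $\mathbf A$ of $\Omega$ and the Neumann Laplacian $\BD$ of the inclusions. Their main theorem states that $\BD$ is spectrally equivalent to the Schur complement $\Schur$. It assumes that the mesh is quasi-uniform and that the distances between inclusions are bounded below by a multiple of their diameters. Under the same two hypotheses, Gorb, Kramarenko and Kuznetsov \cite{gkrk} obtained bounds uniform in the number, sizes and locations of the inclusions. In the experiments of \cite{gkk} the iteration deteriorates as the gaps close, and closely spaced inclusions are left for future work.

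The continuous counterpart of this equivalence is a spectral gap of the Neumann--Poincar\'e operator. Uniform gaps are known for periodic arrays \cite{bdt}, and the spectrum is known for two disks \cite{jk}. Network conditions can replace separation as sufficient conditions for homogenization \cite{gg}. There are also other preconditioners, which handle general coefficient patterns by means of coarse spaces, see \cite{lmwx} and the references there. We know of no earlier condition that is both necessary and sufficient for the equivalence of \cite{gkk}.

We give such a condition for uniformly Lipschitz inclusions and shape-regular fitted meshes. Hold the part of one inclusion inside a ball of radius $r$ at potential $1$. Ground $\Gamma$ and the exterior of the doubled ball, and let all other inclusions be floating perfect conductors. The preconditioner is robust exactly when the resulting capacity is $O(r^{d-2})$, uniformly over the balls centered on the boundary of the inclusion with $r$ at most its diameter. Both implications hold with polynomial bounds, and the upper bound has the optimal power.

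The proofs in \cite{gkk,gkrk} extend a function from each inclusion into a collar, and the collars are disjoint. In our setting a collar may contain smaller inclusions, and any number of collars may overlap. A capacity bound controls only the energy of each local extension, so adding the extensions directly loses a factor that grows with the number of scales. We remove this loss by averaging Lipschitz truncations \cite{af} over many levels. That device comes from the work of Keith and Zhong on Poincar\'e inequalities \cite{kz}, see also \cite{klvz}. Partitions of unity built from capacitary cutoffs are also known, see e.g.\ \cite{eb}. For necessity we use a lemma of Grigor'yan, Netrusov and Yau \cite{gny} when $d=2$, and an estimate of Meyers type when $d=3$. In the plane, conjugate functions relate our problem to Sobolev extension from the perforated domain, whose connections with capacities and Poincar\'e inequalities are classical \cite{gm,hkt}. We do not use that theory.

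Section \ref{S:form} formulates the problem and states the results, and Section \ref{S:proof} proves them. Section \ref{S:ex} applies the criterion to three families of inclusions, one of which proves optimality. Section \ref{S:concl} gives conclusions. The spectrum of the full preconditioned system is treated in the Appendix.

\section{Problem Formulation and Main Results}\label{S:form}

Let $\Omega$ and $\D^1,\dots,\D^m$ be bounded connected open polygons ($d=2$) or polyhedra ($d=3$). Put $\D=\bigcup_i\D^i$ and $R_i=\diam\D^i$. We make two assumptions.
\begin{itemize}
\item[(A1)] The closures $\overline{\D^i}$ are pairwise disjoint and lie in $\Omega$. After scaling to diameter one, each of $\Omega,\D^1,\dots,\D^m$ coincides, in the ball of radius $r_0$ about any of its boundary points and in suitable coordinates, with the region above an $L_0$-Lipschitz graph.
\item[(A2)] $\Omega_h$ is a conforming shape-regular simplicial mesh of $\Omega$, and each $\overline{\D^i}$ is a union of elements. The mesh need not be quasi-uniform.
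\end{itemize}
The letters $c,C$ denote positive constants that depend only on $d$, $r_0$, $L_0$ and, in statements about the mesh, on its shape regularity. We write $\|\cdot\|_E$ for the norm of $L^2(E)$, and omit $E$ when $E=\R^d$. Functions in $H^1_0(\Omega)$ are extended by zero. The ball $B(x,r)$ is open.

\subsection{The Saddle Point Problem and Its Preconditioner}

Let $V_h\subset H^1_0(\Omega)$ be the P1 finite element space, and let $V_h^i=V_h|_{\D^i}$. A bar denotes a vector of nodal values. For $u,v\in V_h$ and $\lambda,\psi\in\prod_iV^i_h$, define
\[
(\mathbf A\overline u,\overline v)=\int_\Omega\nabla u\cdot\nabla v,\qquad
(\mathbf B\overline u,\overline\psi)=\int_\D\nabla u\cdot\nabla\psi,\qquad
(\BD\overline\lambda,\overline\psi)=\int_\D\nabla\lambda\cdot\nabla\psi .
\]
The matrix $\BD$ has one diagonal block for each inclusion. Multiplying the $i$th block by $\varepsilon_i$ gives $\boldsymbol\Sigma_\varepsilon$. As shown in \cite{kuz09,gkk}, the discretization of \eqref{E:pde} is equivalent to a system for $(\overline u,\overline\lambda)$ with $\overline\lambda\in\operatorname{Im}\BD$. Its matrix and its preconditioner are
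\[
\boldsymbol{\mathcal A}_\varepsilon=\begin{bmatrix}\mathbf A&\mathbf B^T\\ \mathbf B&-\boldsymbol\Sigma_\varepsilon\end{bmatrix},
\qquad
\boldsymbol{\mathcal P}=\begin{bmatrix}\mathbf A&0\\0&\BD\end{bmatrix}.
\]
The best upper constant in \cite[Theorem 1]{gkk} is
\begin{equation}\label{E:mu}
\mu^\star=\max_{0\ne\overline\psi\in\operatorname{Im}\BD}\frac{(\BD\overline\psi,\overline\psi)}{(\Schur\overline\psi,\overline\psi)} .
\end{equation}
Consider a family of configurations and meshes that satisfy (A1)--(A2) with common constants. We call the preconditioner \emph{robust} on this family if $\mu^\star$ is bounded on it.

\subsection{Local Capacities}

Let
\[
\F_i=\{\psi\in H^1_0(\Omega):\ \psi\text{ is constant on each }\D^j,\ j\ne i\}.
\]
For $x\in\partial\D^i$ and $0<r\le R_i$, define
\begin{equation}\label{E:cap}
\capa_i(x,r)=\min\bigl\{\|\nabla\psi\|^2:\ \psi\in\F_i,\ \ \psi=1\text{ on }\D^i\cap B(x,r),\ \ \psi=0\text{ outside }B(x,2r)\bigr\}.
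\end{equation}
The admissible set is nonempty, closed and convex. By truncation, the minimizer takes values in $[0,1]$. Set
\begin{equation}\label{E:K}
K=1+\max_i\ \sup_{x\in\partial\D^i,\ 0<r\le R_i}r^{2-d}\capa_i(x,r).
\end{equation}
For each configuration $K$ is finite. Indeed, one may multiply a standard cutoff by a fixed Lipschitz function in $\F_i$ that equals $1$ on $\D^i$ and $0$ on the other inclusions.

\subsection{Main Result: A Criterion for Robustness}\label{S:main}

\begin{theorem}\label{T:main}
Let $d\in\{2,3\}$ and assume \textup{(A1)--(A2)}. Then the quotient in \eqref{E:mu} is always at least $1$, and its maximum satisfies
\begin{equation}\label{E:main}
c\,K^{2/(d+2)}\le\mu^\star\le C\,K^2 .
\end{equation}
The constants do not depend on the element sizes, or on the number, sizes and positions of the inclusions. In particular, the preconditioner is robust on a family if and only if $K$ is bounded on that family. In neither dimension can $K^2$ be replaced by a function that is $o(K^2)$.
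\end{theorem}

The next statement shows that $\mu^\star$ governs the full system.

\begin{corollary}\label{C:spec}
Assume \textup{(A1)--(A2)} and $0<\varepsilon_i\le1$. The eigenvalues of $\boldsymbol{\mathcal A}_\varepsilon\mathbf x=\nu\boldsymbol{\mathcal P}\mathbf x$, with $\mathbf x=(\overline u,\overline\lambda)$ and $\overline\lambda\in\operatorname{Im}\BD$, lie in $[-2,-cK^{-2}]\cup[1,2]$. The supremum of $\max|\nu|/\min|\nu|$ over these contrasts lies between $\mu^\star$ and $6\mu^\star$.
\end{corollary}

The capacities can often be read off from the gaps. Let
\[
Y_i=(\R^d\setminus\Omega)\cup\bigcup_{j\ne i}\overline{\D^j},\qquad g_i(y)=\dist(y,Y_i),
\]
and
\[
J=1+\max_i\ \sup_{x\in\partial\D^i,\ 0<r\le R_i}r^{2-d}\int_{\D^i\cap B(x,r)}\frac{dy}{g_i(y)^2}.
\]

\begin{corollary}\label{C:gap}
Assume \textup{(A1)--(A2)}.
\begin{itemize}
\item[(a)] $K\le CJ$, and hence $\mu^\star\le CJ^2$.
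\item[(b)] If $\max_iR_i\le\vartheta\min_iR_i$, then $J\le C_\vartheta K$, where $C_\vartheta$ depends also on $\vartheta$. Thus, for fixed $\vartheta$, robustness is equivalent to boundedness of $J$.
\item[(c)] For fixed $\vartheta$ and $d=2$, robustness is equivalent to a uniform positive lower bound on $\dist(\D^i,Y_i)/R_i$.
\end{itemize}
\end{corollary}

If $\dist(\D^i,Y_i)\ge\delta R_i$ for all $i$, then $J\le1+C\delta^{-2}$. So part (a) contains the equivalence proved in \cite{gkk,gkrk}.

The proof of Theorem \ref{T:main} passes through an extension problem. Let $\Lambda\ge1$ be the least constant such that for every $u\in H^1(\D)$ there is $U\in H^1_0(\Omega)$ with
\begin{equation}\label{E:ext}
\nabla U=\nabla u\ \text{ in }\D,\qquad\|\nabla U\|^2\le\Lambda\|\nabla u\|_\D^2 .
\end{equation}
Note that $U-u$ may be a different constant on each inclusion. Define $\Lambda_h$ in the same way, with $u\in\prod_iV_h^i$ and $U\in V_h$. The bounds \eqref{E:main} follow from four lemmas.

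\begin{lemma}\label{L:alg}
The quotient in \eqref{E:mu} is at least $1$, and $\mu^\star=\Lambda_h$.
\end{lemma}

\begin{lemma}\label{L:mesh}
$c\Lambda\le\Lambda_h\le C\Lambda$.
\end{lemma}

\begin{lemma}\label{L:upper}
$\Lambda\le CK^2$.
\end{lemma}

\begin{lemma}\label{L:lower}
$K\le C\Lambda^{(d+2)/2}$.
\end{lemma}

The first two lemmas use standard arguments, and the substance lies in the last two. The optimality of $K^2$ is proved in Example 1 of Section \ref{S:ex}.

\section{Proofs of the Statements in Section \ref{S:main}}\label{S:proof}

\subsection{Extensions and Lipschitz Truncations}

A \emph{$t$-net} of $\partial\D^i$ is a maximal subset whose points are at mutual distances at least $t$. The balls of radius $t$ about its points cover $\partial\D^i$, and their dilates by any fixed factor have bounded overlap. We use the following standard consequences of (A1). The first combines the extension theorem \cite[Ch.~VI]{stein} with the Poincar\'e inequality.
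\begin{itemize}
\item[(G1)] For $u\in H^1(\D^i)$ there is $v\in H^1(\R^d)$ with $\nabla v=\nabla u$ in $\D^i$ and $\|\nabla v\|+R_i^{-1}\|v\|\le C\|\nabla u\|_{\D^i}$.
\item[(G2)] If $x\in\overline{\D^i}$ and $r\le R_i$, then $\D^i\cap B(x,r)$ contains a ball of radius $cr$.
\item[(G3)] If $t\le r$, a ball of radius $r$ contains at most $C(r/t)^{d-1}$ points of a $t$-net of $\partial\D^i$.
\item[(G4)] If $x\notin\Omega$ and $r>0$, then $|B(x,r)\setminus\Omega|\ge cr^d$. Every component of $\R^d\setminus\overline\Omega$ has diameter at least $c\diam\Omega$.
\end{itemize}

Let $Mw$ be the Hardy--Littlewood maximal function of $|w|$. By \cite[Ch.~I]{stein},
\begin{equation}\label{E:max}
\int(Mw)^s\le\frac{C}{s-1}\int|w|^s,\qquad1<s\le2 .
\end{equation}
For $\phi\in H^1(\R^d)$, a Lebesgue point $y$ of $\phi$ and $t>0$, the Poincar\'e inequality on the balls $B(y,2^{-k}t)$ gives
\begin{equation}\label{E:point}
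\frac1{|B(y,t)|}\int_{B(y,t)}|\phi-\phi(y)|\le Ct\,M\nabla\phi(y).
\end{equation}
Hence $|\phi(y)-\phi(y')|\le C|y-y'|(M\nabla\phi(y)+M\nabla\phi(y'))$ for any two Lebesgue points. Also, if $\phi$ vanishes on a fixed fraction of $B(y,t)$, then
\begin{equation}\label{E:hardy}
|\phi(y)|\le Ct\,M\nabla\phi(y).
\end{equation}

The next lemma is the form of averaged truncation \cite{af,kz,klvz} that we need.

\begin{lemma}\label{L:trunc}
Let $O$ be $\Omega$ or the intersection of $\Omega$ with a ball. Let $\phi\in H^1_0(\Omega)$ vanish outside $O$, and suppose $|\nabla\phi|\le\beta$ in $\D$, where $\beta>0$. For each integer $n\ge1$ there is a Lipschitz function $\tilde\phi$, vanishing outside $O$, with
\[
\|\nabla\tilde\phi\|_{L^\infty}\le C2^n\beta,\qquad
\|\nabla\tilde\phi\|\le C\|\nabla\phi\|,\qquad
\|\nabla(\tilde\phi-\phi)\|_\D\le\frac Cn\|\nabla\phi\| .
\]
\end{lemma}

\begin{proof}
Put $H=M\nabla\phi$. By (G4) and the same property of the exterior of a ball, \eqref{E:hardy} applies at Lebesgue points $y\in O$ with $t=2\dist(y,\R^d\setminus O)$. Consider the function equal to $0$ outside $O$, and equal to $\phi$ at the Lebesgue points in $O$ where $H\le2^j\beta$. By the two pointwise bounds above, it is $C2^j\beta$-Lipschitz. Let $\phi_j$ extend it to $\R^d$ with the same Lipschitz constant.

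We have $\nabla\phi_j=\nabla\phi$ a.e.\ on $\{H\le2^j\beta\}$, so $|\nabla\phi_j|\le CH$ a.e.\ in $\R^d$. In $\D$, where $|\nabla\phi|\le\beta$, summing a geometric series gives
\[
\sum_{j=1}^n|\nabla(\phi_j-\phi)|\le C\sum_{j=1}^n2^j\beta\,\mathbf 1_{\{H>2^j\beta\}}\le CH .
\]
Take $\tilde\phi=n^{-1}\sum_{j=1}^n\phi_j$ and use $\|H\|\le C\|\nabla\phi\|$.
\end{proof}

\subsection{Proofs of Lemmas \ref{L:alg} and \ref{L:mesh}}\label{S:alg}

Let $X_h$ be $\prod_iV_h^i$ modulo the functions constant on each inclusion, with norm $\|\nabla\cdot\|_\D$. Each class has exactly one representative with nodal vector in $\operatorname{Im}\BD$. Give $V_h$ the norm $\|\nabla\cdot\|$. The restriction $\mathcal R:V_h\to X_h$ has norm at most $1$. It is onto, because the closed inclusions are disjoint and miss $\Gamma$. Moreover,
\[
(\Schur\overline\psi,\overline\psi)=\max_{0\ne v\in V_h}\frac{(\int_\D\nabla\psi\cdot\nabla v)^2}{\|\nabla v\|^2}=\|\mathcal R^*\psi\|_{V_h}^2 .
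\]
So the quotient is at least $1$, and $1/\mu^\star$ is the least eigenvalue of $\mathcal R\mathcal R^*$. The extension of least energy is $\mathcal R^*(\mathcal R\mathcal R^*)^{-1}$, and its squared norm is $\mu^\star$. This proves Lemma \ref{L:alg}. \hfill$\Box$

\medskip
For Lemma \ref{L:mesh} we use the Scott--Zhang operator $I_h$ \cite{sz}. Its value at a node is a weighted mean over a chosen $(d-1)$-dimensional face containing the node, and this value is exact for functions affine on the face. With $h$ the local element diameter,
\[
\|h^{-1}(v-I_hv)\|_\Omega+\|\nabla I_hv\|_\Omega\le C\|\nabla v\|_\Omega,\qquad v\in H^1(\Omega).
\]
Choose faces in $\Gamma$ for nodes on $\Gamma$, and faces in $\overline{\D^i}$ for nodes in $\overline{\D^i}$.

If $u\in\prod_iV_h^i$ and $U$ satisfies \eqref{E:ext}, then $I_hU\in V_h$ and $I_hU=U$ in $\D$. Hence $\Lambda_h\le C\Lambda$.

Conversely, let $u\in H^1(\D)$, and take $v_i$ from (G1). There is $U_h\in V_h$ with $\nabla U_h=\nabla I_hv_i$ in each $\D^i$ and $\|\nabla U_h\|^2\le C\Lambda_h\|\nabla u\|^2_\D$. Let $\zeta_i\in V_h$ equal $1$ at the nodes of $\overline{\D^i}$ and $0$ at all other nodes. Put
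\[
U=U_h+\sum_i\zeta_i\,(v_i-I_hv_i)\in H^1_0(\Omega).
\]
Then $\nabla U=\nabla u$ in $\D$. On any element at most $d+1$ of the $\zeta_i$ are nonzero, and $|\nabla\zeta_i|\le C/h$. So the sum has energy at most $C\sum_i\|\nabla v_i\|^2\le C\|\nabla u\|_\D^2$. Since $\Lambda_h\ge1$, we get $\Lambda\le C\Lambda_h$. \hfill$\Box$

\subsection{Proof of Lemma \ref{L:upper}}

\noindent\textbf{I. Extension of one bump.}
\emph{Let $x\in\partial\D^i$ and $r\le R_i$. Let $\eta$ be $1$-Lipschitz on $\R^d$ and vanish outside $B(x,r)$. Then there is $\phi\in\F_i$ with}
\begin{equation}\label{E:bump}
\phi=\eta\ \text{ in }\D^i,\qquad\phi=0\ \text{ outside }B(x,3r),\qquad\|\nabla\phi\|^2\le CKr^d .
\end{equation}

For $k\ge0$ let $t_k=2^{-k}r$, and let $Z_k$ be a $t_k$-net of $\partial\D^i$. For $z\in Z_k$ let $\psi_{k,z}$ be the minimizer for $\capa_i(z,t_k)$, and put
\begin{equation}\label{E:pou}
\theta_{k,z}=\frac{\psi_{k,z}}{\max\{1,\sum_{z'\in Z_k}\psi_{k,z'}\}} .
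\end{equation}
These functions lie in $\F_i$, take values in $[0,1]$, and vanish outside $B(z,2t_k)$. By bounded overlap, $\|\nabla\theta_{k,z}\|^2\le CKt_k^{d-2}$. For each $k$, their traces sum to $1$ on $\partial\D^i$. Define functions in $\F_i$ by
\[
\phi_0=\sum_{z\in Z_0}\eta(z)\theta_{0,z},\qquad
\phi_k=\sum_{z\in Z_k}\sum_{z'\in Z_{k-1}}\bigl(\eta(z)-\eta(z')\bigr)\theta_{k,z}\theta_{k-1,z'}\quad(k\ge1).
\]
In a nonzero term of $\phi_k$ we have $|z-z'|\le6t_k$, and $z$ or $z'$ lies in $B(x,r)$. Such a term vanishes outside $B(x,3r)$. By (G3) there are at most $C2^{k(d-1)}$ such terms, and their supports have bounded overlap. Therefore
\[
\|\nabla\phi_k\|^2\le C2^{k(d-1)}\,t_k^2\,Kt_k^{d-2}=CK2^{-k}r^d .
\]
The same bound holds for $k=0$, since $|\eta|\le r$. So $\sum_k\phi_k$ converges in $\F_i$ and has energy at most $CKr^d$.

The trace of $\phi_0+\dots+\phi_k$ on $\partial\D^i$ telescopes to $\sum_{z\in Z_k}\eta(z)\theta_{k,z}$, which is within $2t_k$ of $\eta$. Thus $\sum_k\phi_k$ has trace $\eta$. Replacing it by $\eta$ inside $\D^i$ gives \eqref{E:bump}.

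\medskip
\noindent\textbf{II. Summation over inclusions and scales.}
For each $i$ and each $k\ge0$, fix a $2^{-k-1}R_i$-net $Z_{i,k}$ of $\partial\D^i$. For an index $\alpha=(i,k,z)$ with $z\in Z_{i,k}$, write $r_\alpha=2^{-k-1}R_i$ and $B_\alpha=B(z,r_\alpha)$. Concentric dilates are written $2B_\alpha$, $6B_\alpha$, and so on.

Take the ball in $\D^i\cap B_\alpha$ given by (G2), and let $E_\alpha$ be the concentric ball of half its radius. A point $y\in E_\alpha$ satisfies $cr_\alpha\le\dist(y,\partial\D^i)\le r_\alpha$. So $y$ determines $i$, and leaves boundedly many choices of $k$ and then of $z$. That is,
\begin{equation}\label{E:sparse}
|E_\alpha|\ge cr_\alpha^d,\qquad\sum_\alpha\mathbf 1_{E_\alpha}\le C .
\end{equation}
No separation of the inclusions is needed for this.

\emph{Let $b>0$ and $\ell\ge1$. Suppose that vector fields $f_\alpha$ vanish outside $6B_\alpha$ and satisfy $\|f_\alpha\|^2\le br_\alpha^d$ and $|f_\alpha|^2\le e^\ell b$. Then for all real $a_\alpha$,}
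\begin{equation}\label{E:orth}
\Bigl\|\sum_\alpha a_\alpha f_\alpha\Bigr\|^2\le Cb\,\ell\sum_\alpha a_\alpha^2r_\alpha^d .
\end{equation}

We use the usual duality with the maximal function. It suffices to treat finite sums, and convergence then follows whenever the right side is finite. Let $p=2+1/\ell$ and $q=p/(p-1)$. The hypotheses give $\int|f_\alpha|^p\le e^{1/2}b^{p/2}r_\alpha^d$. For a vector field $w\in L^2(\R^d)$, H\"older's inequality yields
\[
\Bigl|\int w\cdot f_\alpha\Bigr|\le C\sqrt b\,r_\alpha^d\,\inf_{E_\alpha}\bigl(M|w|^q\bigr)^{1/q}.
\]
Apply \eqref{E:sparse}, and then \eqref{E:max} with $s=2/q$. Since $s-1=(p-2)/p\ge1/(3\ell)$,
\[
\sum_\alpha r_\alpha^{-d}\Bigl|\int w\cdot f_\alpha\Bigr|^2\le Cb\int\bigl(M|w|^q\bigr)^{2/q}\le Cb\,\ell\,\|w\|^2 .
\]
The Cauchy--Schwarz inequality now gives \eqref{E:orth}.

\medskip
\noindent\textbf{III. Decomposition into bumps.}
\emph{For $u\in H^1(\D)$ there are $u^0\in H^1_0(\D)$, numbers $a_\alpha$, and $1$-Lipschitz functions $\eta_\alpha$ vanishing outside $2B_\alpha$, such that for each $i$}
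\begin{equation}\label{E:atoms}
\nabla u=\nabla u^0+\sum_{k,z}a_{(i,k,z)}\nabla\eta_{(i,k,z)}\quad\text{in }L^2(\D^i),
\end{equation}
\emph{and}
\begin{equation}\label{E:coef}
\|\nabla u^0\|^2_\D+\sum_\alpha a_\alpha^2r_\alpha^d\le C\|\nabla u\|_\D^2 .
\end{equation}

Fix $i$ and take $v$ from (G1). For $\alpha=(i,k,z)$, let $v_{k,z}$ be the mean of $v$ over $B_\alpha$. Apply the normalization \eqref{E:pou} to standard Lipschitz cutoffs. This gives functions $0\le\chi_{k,z}\le1$ that vanish outside $2B_\alpha$, satisfy $|\nabla\chi_{k,z}|\le C/r_\alpha$, and sum to $1$ on $\partial\D^i$ for each $k$. Put
\[
\xi_\alpha=v_{0,z}\chi_{0,z}\quad(k=0),\qquad
\xi_\alpha=\chi_{k,z}\sum_{z'\in Z_{i,k-1}}(v_{k,z}-v_{k-1,z'})\chi_{k-1,z'}\quad(k\ge1).
\]
Let $a_\alpha=\|\nabla\xi_\alpha\|_{L^\infty}$ and $\eta_\alpha=\xi_\alpha/a_\alpha$, with $\eta_\alpha=0$ if $a_\alpha=0$.

For $k\ge1$, the Poincar\'e inequality on $8B_\alpha$ gives $a_\alpha\le C\inf_{E_\alpha}M\nabla v$. For $k=0$ we have $a_\alpha\le CR_i^{-1}\inf_{E_\alpha}Mv$. By \eqref{E:sparse},
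\[
\sum_{k,z}a_\alpha^2r_\alpha^d\le C\bigl(\|\nabla v\|^2+R_i^{-2}\|v\|^2\bigr)\le C\|\nabla u\|^2_{\D^i}.
\]
By \eqref{E:orth} with $f_\alpha=\nabla\eta_\alpha$, $b=C$ and $\ell=1$, the series $w=\sum_{k,z}\xi_\alpha$ converges in $H^1(\R^d)$, and $\|\nabla w\|\le C\|\nabla u\|_{\D^i}$.

These estimates also show that the linear map $v\mapsto w$ is bounded on $H^1(\R^d)$. On $\partial\D^i$, the sum up to level $k$ equals $\sum_zv_{k,z}\chi_{k,z}$. For smooth compactly supported $v$ this tends uniformly to $v$. By density, $w$ and $v$ have the same trace on $\partial\D^i$ for every $v\in H^1(\R^d)$. Take $u^0=v-w$ in $\D^i$.

\medskip
\noindent\textbf{IV. Approximate extension and iteration.}
Decompose $u$ as in Step III. For $\alpha=(i,k,z)$, Step I with $r=2r_\alpha\le R_i$ extends $\eta_\alpha|_{\D^i}$ to a function $\phi_\alpha\in\F_i$. Note that $|\nabla\phi_\alpha|\le1$ in all of $\D$. Apply Lemma \ref{L:trunc} with $O=\Omega\cap6B_\alpha$, $\beta=1$, and an integer $n$ to be chosen. Put $e_\alpha=\mathbf 1_\D\nabla(\tilde\phi_\alpha-\phi_\alpha)$. Then
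\[
\|\nabla\tilde\phi_\alpha\|^2\le CKr_\alpha^d,\qquad
\|e_\alpha\|^2\le CKn^{-2}r_\alpha^d,\qquad
|\nabla\tilde\phi_\alpha|+|e_\alpha|\le C2^n .
\]
Since $K\ge1$, we may use \eqref{E:orth} with $\ell=Cn$ for both families. We take $b=CK$ for $\nabla\tilde\phi_\alpha$ and $b=CKn^{-2}$ for $e_\alpha$.

Extend $u^0$ by zero and set $U_1=u^0+\sum_\alpha a_\alpha\tilde\phi_\alpha\in H^1_0(\Omega)$. By \eqref{E:atoms}, $\nabla(U_1-u)=\sum_\alpha a_\alpha e_\alpha$ in $\D$. With \eqref{E:coef} we obtain
\[
\|\nabla U_1\|^2\le CKn\|\nabla u\|_\D^2,\qquad
\|\nabla(u-U_1)\|_\D^2\le\frac{C_0K}{n}\|\nabla u\|_\D^2,
\]
where $C_0$ is independent of $n$ and $K$. Choose $n=\lceil4C_0K\rceil$. Then
\[
\|\nabla U_1\|\le CK\|\nabla u\|_\D,\qquad\|\nabla(u-U_1)\|_\D\le\tfrac12\|\nabla u\|_\D .
\]
Repeat the construction with $u-U_1$ in place of $u$, and so on. The resulting series $U=U_1+U_2+\cdots$ converges in $H^1_0(\Omega)$. It satisfies $\nabla U=\nabla u$ in $\D$ and $\|\nabla U\|\le CK\|\nabla u\|_\D$. \hfill$\Box$

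\subsection{Proof of Lemma \ref{L:lower}}

Fix $i$, $x\in\partial\D^i$ and $r\le R_i$. The extensions supplied by \eqref{E:ext} are not localized, and multiplying them by a cutoff would make them nonconstant on the other inclusions. We localize them by finding circles or spheres on which they are small, and then truncating their values.

\medskip
\noindent\textbf{I. Dimension two.}
Write $\kappa=\capa_i(x,r)>0$, and let $w$ be the minimizer. Let $F$ be the closure of $\D^i\cap B(x,r)$, and let $X$ consist of the functions in $\F_i$ that vanish outside $B(x,2r)$.

We first recall the equilibrium measure. If $0\le\zeta\in X$ and $t>0$, then $\min\{w+t\zeta,1\}$ is admissible, so $\int\nabla w\cdot\nabla\zeta\ge0$. This integral is zero for every $\zeta\in X$ that vanishes on $\D^i\cap B(x,r)$. Also, $X$ contains all smooth functions supported close enough to $F$. Hence there is a positive measure $\omega$ on $F$ with
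\begin{equation}\label{E:equil}
\int\nabla w\cdot\nabla\zeta=\int\zeta\,d\omega\qquad\text{for all continuous }\zeta\in X .
\end{equation}
To pass from smooth to continuous $\zeta$, cut off near $F$ and mollify. Taking $\zeta=1$ near $F$ and using the variation $w-\zeta$ gives $\omega(F)=\kappa$. Logarithmic cutoffs about a point have arbitrarily small energy, so $\omega$ has no atoms.

We use \cite[Theorem 1.1]{gny}, which in the plane reads as follows. For a finite nonzero nonatomic Borel measure $\omega$ and an integer $N\ge1$, there are annuli
\[
A_k=\{a_k\le|y-y_k|<b_k\},\qquad0\le a_k<b_k<\infty,\quad k=1,\dots,N,
\]
such that $\omega(A_k)\ge c\,\omega(\R^2)/N$ with an absolute constant $c$, and the annuli $2A_k=\{a_k/2\le|y-y_k|<2b_k\}$ are disjoint. Let $\eta_k$ be the radial piecewise linear function equal to $1$ on $A_k$ and $0$ outside $2A_k$. Then $\sum_k\eta_k\le1$. Since $d=2$, we also have $\|\nabla\eta_k\|\le C$.

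For Lipschitz $\eta$, let $T\eta$ be the unique function of least energy in $\F_i+\R$ that equals $\eta$ in $\D^i$. The operator $T$ is linear, and $T1=1$. It preserves nonnegativity, since for $\eta\ge0$ the positive part of $T\eta$ is a competitor. By \eqref{E:ext}, $\|\nabla T\eta\|^2\le\Lambda\|\nabla\eta\|^2$. Finally, $T\eta$ is continuous on $\R^2$, because it is harmonic in the Lipschitz open set $\Omega\setminus\overline\D$ and has Lipschitz boundary values.

Put $\psi_k=(2T\eta_k-1)_+$. Then $\psi_k=1$ on $A_k\cap F$ and $\|\nabla\psi_k\|^2\le C\Lambda$. Since $\sum_kT\eta_k\le1$, the sets $\{\psi_k>0\}$ are disjoint. Each $\psi_k$ is constant outside $\Omega$, so at most one of them is nonzero there.

Call $k$ \emph{long} if $\psi_k$ exceeds $1/2$ somewhere on every circle $S_\rho=\partial B(x,\rho)$ with $r<\rho<2r$. Let $N'$ be the number of long indices, and suppose $N'\ge2$. By disjointness, each long $\psi_k$ also has a zero on $S_\rho$. Let $l_k$ be the length of $S_\rho\cap\{\psi_k>0\}$, so that $\sum_kl_k\le2\pi\rho$. For a.e.\ $\rho$, the Cauchy--Schwarz inequality gives
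\[
\sum_{k\text{ long}}\int_{S_\rho}|\nabla\psi_k|^2\ge\sum_{k\text{ long}}\frac1{4l_k}\ge\frac{N'^2}{8\pi\rho}.
\]
Integrating over $(r,2r)$ yields $N'^2\le CN'\Lambda$. So in all cases $N'\le C_1\Lambda$, with $C_1$ independent of $N$.

Choose $N=2\lceil C_1\Lambda\rceil+2$. For at least $N/2$ indices, $\psi_k$ vanishes outside $\Omega$ and is at most $1/2$ on some circle $S_{\rho_k}$ with $r<\rho_k<2r$. Summing over these indices, define
\[
\zeta=\sum_k(2\psi_k-1)_+\mathbf 1_{B(x,\rho_k)} .
\]
Each term is continuous and lies in $X$. Indeed, an inclusion $\D^j$ with $j\ne i$ either lies on one side of $S_{\rho_k}$ or meets it, and in the second case the term is zero on all of $\D^j$. The terms are positive on disjoint sets, so $\|\nabla\zeta\|^2\le CN\Lambda$. The $k$th term equals $1$ on $A_k\cap F$. By \eqref{E:equil},
\[
c\kappa\le\int\zeta\,d\omega\le\sqrt\kappa\,\|\nabla\zeta\|\le C\sqrt{\kappa N\Lambda}.
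\]
Thus $\kappa\le C\Lambda^2$.

\medskip
\noindent\textbf{II. Dimension three.}
By (G4), there is a constant $\gamma\in(0,1/8]$ such that every component of $\R^3\setminus\overline\Omega$ has diameter greater than $4\gamma\diam\Omega$. Let $\rho_0=\gamma r$ and $t=\rho_0/L$, with $L\ge2$ to be chosen. Fix $z\in\partial\D^i$. Let $u_0(y)=(2t-|y-z|)_+$ in $\D^i$, and let $u_0=0$ in the other inclusions.

We first extend $u_0$ with a gradient in $L^p$ for some $p>2$. Choose $n=\lceil C\sqrt\Lambda\,\rceil$ so that the factor $C/n$ in Lemma \ref{L:trunc} is at most $1/(2\sqrt\Lambda)$. Let $Q=4+C2^n$, with $C$ from that lemma. Suppose that $u_s\in H^1(\D)$ satisfies
\begin{equation}\label{E:induct}
|\nabla u_s|\le Q^s,\qquad\|\nabla u_s\|_\D\le2^{-s}\|\nabla u_0\|_\D,
\end{equation}
as is true for $s=0$. Extend $u_s$ by \eqref{E:ext}, and apply Lemma \ref{L:trunc} with $O=\Omega$ and $\beta=Q^s$. The result $U_s$ satisfies
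\[
|\nabla U_s|\le(Q-1)Q^s,\qquad\|\nabla U_s\|^2\le C\Lambda4^{-s}t^3 ,
\]
and $u_{s+1}=u_s-U_s|_\D$ satisfies \eqref{E:induct} with $s+1$ in place of $s$.

Put $\tau=\log2/\log Q$ and $p=2+\tau$. Then $\tau\le1/2$ and $c\Lambda^{-1/2}\le\tau\le C\Lambda^{-1/2}$. Since $Q^\tau=2$, we get $\int|\nabla U_s|^p\le C\Lambda2^{-s}t^3$. So $U=\sum_sU_s\in H^1_0(\Omega)$ satisfies
\[
\nabla U=\nabla u_0\ \text{ in }\D,\qquad\int|\nabla U|^2+\int|\nabla U|^p\le C\Lambda t^3 .
\]

Choose $\rho\in(\rho_0,2\rho_0)$ such that the trace of $U$ on $S=\partial B(z,\rho)$ lies in $W^{1,p}(S)$ and $\int_S|\nabla U|^p\le C\Lambda t^3/\rho_0$. On a two-dimensional sphere, $U(y)$ differs from its mean by at most $C\int_S|\nabla U(y')|\,|y-y'|^{-1}dy'$. H\"older's inequality therefore gives Morrey's inequality in the form
\[
(\osc_SU)^p\le C\tau^{1-p}\rho^{\,p-2}\int_S|\nabla U|^p .
\]
Since $\tau^{-\tau}\le C$, it follows that $(t^{-1}\osc_SU)^p\le C\Lambda^{3/2}L^{\tau-1}$. Take $L=C_2\Lambda^{3/2}$ with $C_2\ge2$. As $\Lambda^\tau\le C$, the last bound is at most $CC_2^{-1/2}$. Fix $C_2$ so large that $\osc_SU\le t/2$.

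Write $U=u_0+a$ in $\D^i$, with $a$ constant. The sphere $S$ meets the connected set $\D^i$, because $\rho<R_i/4$. There $u_0=0$, because $\rho>2t$. Hence $|U-a|\le t/2$ on $S$, and
\[
\psi_z=\min\Bigl\{1,\Bigl(\frac{2(U-a)}t-1\Bigr)_+\Bigr\}\mathbf 1_{B(z,\rho)}
\]
lies in $H^1(\R^3)$. If $\D^j$, $j\neq i$, meets $S$, then $\psi_z=0$ on $\D^j$. Otherwise $\D^j$ lies on one side of $S$, and $\psi_z$ is constant on it. By the choice of $\gamma$, a component of $\R^3\setminus\overline\Omega$ that meets $B(z,\rho)$ also meets $S$, so $\psi_z$ vanishes on it. Thus
\[
\psi_z\in\F_i,\qquad\psi_z=1\ \text{ on }\D^i\cap B(z,t),\qquad\|\nabla\psi_z\|^2\le C\Lambda t .
\]

Let $\Psi$ be the maximum of the $\psi_z$ over the points $z$ of a $t$-net of $\partial\D^i$ with $|z-x|<3r/2+t$. By (G3) there are at most $CL^2$ such points, so
\[
\|\nabla\Psi\|^2\le CL^2\Lambda t\le C\Lambda^{5/2}r .
\]
The function $\Psi$ lies in $\F_i$, vanishes outside $B(x,2r)$, and has trace $1$ on $\partial\D^i\cap B(x,3r/2)$. Let $\chi$ be a standard cutoff, equal to $1$ on $B(x,r)$ and $0$ outside $B(x,3r/2)$. Inside $\D^i$, replace $\Psi$ by $\max\{\Psi,\chi\}$. This preserves the trace and adds at most $Cr$ to the energy. The result is admissible in \eqref{E:cap}, so $\capa_i(x,r)\le C\Lambda^{5/2}r$. \hfill$\Box$

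\subsection{Proof of Corollary \ref{C:gap}}

(a) Write $g=g_i$. Let $\zeta=(1-2\dist(\cdot,\D^i)/g)_+$ outside $Y_i$, and $\zeta=0$ on $Y_i$. This function is Lipschitz and equals $1$ on $\D^i$. It vanishes outside $W=\{2\dist(\cdot,\D^i)<g\}$, and $|\nabla\zeta|\le3/g$ in $W$. Multiplying it by a standard cutoff gives
\[
\capa_i(x,r)\le Cr^{d-2}+C\int_{W'}g^{-2},\qquad W'=W\cap B(x,2r)\cap\{g<r\}.
\]
For $y\in W'$, the set $\D^i\cap B(y,3g(y)/4)$ has measure at least $cg(y)^d$ by (G2). Its points $y'$ lie in $B(x,3r)$ and satisfy $g(y)/4\le g(y')\le2g(y)$. By Fubini's theorem,
\[
\int_{W'}g^{-2}\le C\int_{\D^i\cap B(x,3r)}g(y')^{-2-d}\,|B(y',3g(y'))|\,dy'\le CJr^{d-2}.
\]
When $3r>R_i$, the last step uses $\D^i\subset B(x,R_i)$.

(b) Let $R=\min_jR_j$, and first take $r\le R/5$. No inclusion fits in the closure of $B(x,2r)$, so the minimizer $\psi$ in \eqref{E:cap} vanishes on $Y_i$. Let $y\in\D^i\cap B(x,r)$ with $g(y)\le R$. By (G2) and (G4), $Y_i$ fills a fixed fraction of $B(y,2g(y))$. Then \eqref{E:hardy} gives $1/g(y)\le CM\nabla\psi(y)$. Hence
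\[
\int_{\D^i\cap B(x,r)}g^{-2}\le C\|\nabla\psi\|^2+Cr^dR^{-2}\le CKr^{d-2}.
\]
Now let $r>R/5$. The points of $\D^i$ within $R/10$ of $\partial\D^i$ are covered by $C_\vartheta$ balls of radius $R/5$ centered on $\partial\D^i$. At the remaining points $g\ge R/10$. This gives $J\le C_\vartheta K$.

(c) Sufficiency follows from (a). For necessity, let $\delta_i=\dist(\D^i,Y_i)<R_i$ be attained at $x\in\partial\D^i$. Then $g(y)\le\delta_i+|y-x|$, and (G2) gives
\[
J\ge\int_0^{R_i}\frac{2\,|\D^i\cap B(x,t)|}{(\delta_i+t)^3}\,dt\ge c\log\frac{R_i}{\delta_i}.
\]
Now apply (b). \hfill$\Box$

\section{Examples}\label{S:ex}

We apply the criterion to three families. Each satisfies (A1) with fixed constants. The estimates of $\mu^\star$ hold on every mesh satisfying (A2), and sufficiently fine uniform simplicial meshes give such meshes with a fixed shape regularity.

\medskip
\noindent\textit{Example 1: the power $K^2$ is attained.}
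Let $\Omega=(-3,3)^d$, let $\delta=2^{-k}$ with $k\ge2$, and put $L_\delta=\log(1/\delta)$. Take
\[
\D^1=(-1,0)^2\times(0,1)^{d-2},\qquad\D^2=(\delta,1+\delta)^2\times(0,1)^{d-2}.
\]
These are two squares that nearly share a corner, or two cubes that nearly share an edge. Let $\rho=(y_1^2+y_2^2)^{1/2}$. In $\D^1$ we have $g_1\ge\max\{\rho,\delta\}$, and the symmetric bound holds in $\D^2$. Hence $K\le CJ\le CL_\delta$.

Let $u=\min\{L_\delta,(\log(1/\rho))_+\}$ in $\D^1$ and $u=0$ in $\D^2$. Then $\|\nabla u\|_\D^2\le CL_\delta$. Each circle of radius $\rho\in(2\delta,1)$ about the origin of the $(y_1,y_2)$-plane meets both inclusions. For $d=3$ this holds in every section with $0<y_3<1$. So any $U$ with $\nabla U=\nabla u$ in $\D$ satisfies
\[
\|\nabla U\|^2\ge\min_{a\in\R}\int_{2\delta}^1\Bigl(\log\frac1\rho-a\Bigr)^2\frac{d\rho}{2\pi\rho}\ge cL_\delta^3 .
\]
By Lemmas \ref{L:alg} and \ref{L:mesh}, $\mu^\star\ge cL_\delta^2$. Together with \eqref{E:main}, this shows that $K$ is of order $L_\delta$ and $\mu^\star$ is of order $L_\delta^2$. Letting $\delta\to0$ completes the proof of Theorem \ref{T:main}.

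\medskip
\noindent\textit{Example 2: robustness without separation in three dimensions.}
Place cubes of side $1-\delta$, parallel to the axes, at finitely many points of $(2\mathbb Z)^3\cup(2\mathbb Z+1)^3$. Here $\delta=2^{-k}$ with $k\ge1$. Let $\Omega$ be a cube with integer vertices, also parallel to the axes, that contains them and whose boundary is at distance at least $1$ from them. An inclusion can have eight neighbors at distance $\sqrt3\,\delta$.

For $y\in\D^i$, the value $g_i(y)$ is at least the distance from $y$ to the nearest vertex of the unit cube concentric with $\D^i$. In $\R^3$ we have $\int_{B(x,r)}|y-v|^{-2}dy\le4\pi r$ for every point $v$. Hence $J\le C$, and $\mu^\star\le C$ uniformly in $\delta$ and in the number of cubes. So Corollary \ref{C:gap}(c) has no analog for $d=3$.

\medskip
\noindent\textit{Example 3: arbitrarily many scales.}
Let $\Omega=(0,1)^d$, let $n_1,n_2,\ldots\ge3$ be odd, and put $s_k=(n_1\cdots n_k)^{-1}$. Start from the cell $\Omega$. At level $k$, divide each remaining cell into $n_k^d$ cubes of side $s_k$, and make the central one an inclusion. Stop after level $l$, and put $\Sigma_l=\sum_{k\le l}n_k^{-d}$. We claim that
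\begin{equation}\label{E:sponge}
c\,e^{\Sigma_l}\le K\le Ce^{C\Sigma_l}.
\end{equation}
Consequently, \emph{the preconditioner is robust uniformly in $l$ if and only if $\sum_kn_k^{-d}<\infty$}, however slowly the series converges. For $d=2$, the same condition characterizes the carpets of this type that support a $p$-Poincar\'e inequality with $p>1$ \cite{mtw}.

For the lower bound, let $\D^1$ be the inclusion of level $1$, and take $r=R_1$. An admissible $\psi$ equals $1$ on $\D^1$. Integrating along the normals to one face gives $\int|\nabla\psi|\ge s_1^{d-1}$. The gradient vanishes outside $B(x,2r)\cap\Omega\setminus\D$, whose measure is at most
\[
Cs_1^d\prod_{k=2}^l(1-n_k^{-d})\le Cs_1^de^{-\Sigma_l}.
\]
The Cauchy--Schwarz inequality gives $\|\nabla\psi\|^2\ge cs_1^{d-2}e^{\Sigma_l}$.

For the upper bound, let $\Theta_j:\R^d\to\R^d$ collapse each inclusion of level $j$ to its center. In coordinates centered at such an inclusion, we set
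\[
\Theta_j(y)=(2-s_j/|y|_\infty)_+\,y\qquad\text{for }|y|_\infty\le s_j,
\]
and $\Theta_j$ is the identity away from these doubled cubes. This map is $C_3$-Lipschitz. It fixes the points of the inclusions of lower levels, and maps each open grid cube of a lower level into itself. Let $H_j$ be the union of the concentric triples of the inclusions of level $j$. It consists of grid cubes of level $j$, and fills at most the fraction $3^dn_j^{-d}$ of each grid cube of level $j-1$.

Given $x\in\partial\D^i$ and $r\le R_i$, put $t=r/(4\sqrt d)$. Let $k$ be the least index with $s_k\le t$. Let $\Theta=\Theta_k\circ\dots\circ\Theta_l$, or the identity if $k>l$. This map is constant on each inclusion of level at least $k$. It is the identity outside $\Omega$ and on the other inclusions, which include $\D^i$. It moves points by at most $2\sqrt d\,s_k\le r/2$.

Since the finer maps preserve the grid cubes of level $j$, the operator norm of the derivative satisfies
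\[
|\nabla\Theta(y)|\le\prod_{j=k}^lC_3^{\mathbf 1_{H_j}(y)}\qquad\text{for a.e. }y .
\]
Integrate starting from the finest level. The mean of $|\nabla\Theta|^2$ over a grid cube of level $k$ is then at most $C\prod_{j\le l}(1+Cn_j^{-d})\le Ce^{C\Sigma_l}$.

Let $\chi$ be a standard cutoff, equal to $1$ on $B(x,r)$ and $0$ outside $B(x,3r/2)$. Put $\eta=\chi\,(1-\dist(\cdot,\D^i)/t)_+$. The boundary $\Gamma$ and the other inclusions of level below $k$ are at distance at least $s_{k-1}>t$ from $\D^i$. So $\eta$ vanishes on those inclusions and outside $\Omega$. Hence $\eta\circ\Theta$ is admissible in \eqref{E:cap}, and its energy is at most $Cr^{d-2}e^{C\Sigma_l}$. This proves \eqref{E:sponge}.

\section{Conclusions}\label{S:concl}

For uniformly Lipschitz inclusions and shape-regular fitted meshes in dimensions two and three, the preconditioner of \cite{gkk} is robust exactly when the scaled local capacities \eqref{E:K} are bounded. This condition allows some configurations with vanishing gaps, and some with arbitrarily many scales. When it fails, no choice of mesh with fixed shape regularity restores robustness. The upper bound $CK^2$ has the optimal order. We do not know whether the exponent $2/(d+2)$ in the lower bound can be raised to $1$.

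\section{Appendix: Proof of Corollary \ref{C:spec}}

We use the spaces of Section \ref{S:alg}. Let $\mathcal E:X_h\to X_h$ be multiplication by $\varepsilon_i$ on $\D^i$. The eigenvalue problem reads
\[
u+\mathcal R^*\lambda=\nu u,\qquad\mathcal Ru-\mathcal E\lambda=\nu\lambda,
\]
and it is self-adjoint on $V_h\times X_h$. If $\nu\ne1$, then $\lambda\ne0$, and we normalize $\|\lambda\|_{X_h}=1$. Eliminating $u$ gives
\[
(\nu-1)(\nu+a)=b,\qquad a=(\mathcal E\lambda,\lambda)_{X_h}\in[0,1],\qquad b=\|\mathcal R^*\lambda\|_{V_h}^2\in[1/\mu^\star,1].
\]
The left side is nonpositive on $[-a,1]$ and exceeds $1$ when $|\nu|\ge2$. So $\nu\in(-2,-a)\cup(1,2)$. If $\nu<0$, then $b=(1+|\nu|)(|\nu|-a)\le3|\nu|$. Thus all eigenvalues lie in $[-2,-1/(3\mu^\star)]\cup[1,2]$. This gives the upper bound $6\mu^\star$ and, with Theorem \ref{T:main}, the stated intervals.

For $\mathcal E=0$, take an eigenvector $\lambda$ of $\mathcal R\mathcal R^*$ with eigenvalue $1/\mu^\star$. Both roots of $\nu(\nu-1)=1/\mu^\star$ are then eigenvalues. One exceeds $1$, and the other has modulus below $1/\mu^\star$. Eigenvalues depend continuously on $\mathcal E$, so letting all $\varepsilon_i\to0$ gives the lower bound $\mu^\star$. \hfill$\Box$

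\end{document}
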